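\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\normp}[1]{|\!|\!|{#1}|\!|\!|}

\begin{document}

\title{Generalized Linearizations of Rectangular Matrix Polynomials\\ by Division with Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Bora showed that, for a real or complex $m\times n$ matrix polynomial of grade $k\ge2$ with $m\ge n$, almost every pencil in the ansatz space $\LL_1(P)$ is a strong generalized linearization from which the minimal bases and indices can be recovered. They also showed that such pencils can be trimmed to strong linearizations, and bounded the global backward error for small perturbations of the trimmed pencils. We give a short, self-contained proof of these results. The algebraic statements follow from division with remainder by a bidiagonal pencil. The backward error theorem follows from the same division and one telescoping sum, without convolution matrices or the theory of dual minimal bases. We obtain it with a smaller constant on the original range of perturbations, and obtain a bound of the same form on a range whose radius is more than $\sqrt{k}$ times as large. The case $m\le n$ follows by transposition.
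\end{abstract}

\section{Introduction}

The complete eigenvalue problem for an $m\times n$ matrix polynomial $P(\lambda)$ asks for its finite and infinite elementary divisors and for its left and right minimal indices and bases. It is usually solved by passing to a larger pencil that carries the same information. For square regular polynomials, Mackey, Mackey, Mehl and Mehrmann~\cite{MMMM} found two vector spaces $\LL_1(P)$ and $\LL_2(P)$ in which almost every pencil serves this purpose. De Ter\'an, Dopico and Mackey~\cite{DDM} treated square singular polynomials.

Das and Bora~\cite{DB} carried the theory over to rectangular polynomials. For $m\ge n$, their main result is that every pencil of full $Z$-rank in $\LL_1(P)$, and hence almost every pencil in that space, is a strong generalized linearization that solves the complete eigenvalue problem, and can be trimmed to a strong linearization that does the same. They complete this with a global backward error bound for the trimmed pencils. Their proofs use a sequence of block eliminations, an explicit construction of left null vectors followed by a degree reduction, and the theory of block minimal bases pencils of Dopico, Lawrence, P\'erez and Van Dooren~\cite{DLPV}. Following~\cite{DLPV}, the error analysis also needs a rank criterion for minimal bases and the smallest singular values of two convolution matrices.

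Shorter arguments are known for parts of this theory. Nakatsukasa, Noferini and Townsend~\cite{NNT} treat the square ansatz spaces through bivariate polynomials. Closest to the present work, Fa{\ss}bender and Saltenberger~\cite[Theorem~1 and Corollaries~2--4]{FS} write each pencil in the square space $\LL_1(P)$ as a constant matrix times the companion form, and read the $Z$-rank and genericity from that matrix. Our formula~\eqref{factor} is the rectangular version of their factorization. They take the linearization property of the companion form from the literature, and refer to~\cite{DDM} for minimal bases.

On the perturbation side, the idea of undoing a perturbation of a companion pencil by a strict equivalence goes back to the first order analysis of Van Dooren and Dewilde~\cite{VD}. For finite perturbations, Dmytryshyn~\cite{Dm} constructs the equivalence by iterating coupled Sylvester equations. Restoring bidiagonal blocks by a strict equivalence is also a step in the analysis of rational matrices in~\cite{DQV}.

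The aim of this paper is to prove the results of~\cite{DB} from two elementary lemmas.
\begin{itemize}
\item Lemma~\ref{division} is division with remainder by a bidiagonal pencil $H(\lambda)$. It gives the factorization, the linearization property, and left null vectors of the correct degree, each in a few lines. Its ingredients, a unimodular completion of $H$ and a comparison of leading coefficients, are standard and are used in~\cite{DLPV} (see Example~2.11 there for the completion).
\item Lemma~\ref{telescope} solves the linear equation that underlies the error analysis of~\cite{DLPV,DB} by a closed formula, which the Cauchy--Schwarz inequality bounds. This replaces the singular value computation. A further division then gives the strict equivalence, so we never have to show that a perturbed pencil is a minimal basis.
\end{itemize}
No theorem about linearizations, not even about the companion form, is assumed. The following table shows where each result is proved. Numbers refer to the arXiv version of~\cite{DB}.
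\begin{center}
\begin{tabular}{lll}
Statement & In \cite{DB} & Here\\ \hline
Strong g-linearizations, genericity & Theorems 3.7, 3.10, 3.12 & Theorem~\ref{glin}\\
Right minimal bases and indices & Theorem 4.2 & Theorem~\ref{right}\\
Left minimal bases and indices & Lemma 4.5, Theorem 4.6 & Theorem~\ref{left}\\
Trimming & Theorem 5.6 & Theorem~\ref{trim}\\
Global backward error & Theorems 6.7, 6.8 & Theorem~\ref{backward}
\end{tabular}
\end{center}

\section{Definitions and notations}

Throughout, $\F$ is $\mathbb{R}$ or $\mathbb{C}$, $k\ge2$, and $P=\sum_{i=0}^k\lambda^iP_i$ is an $m\times n$ matrix polynomial over $\F$ of grade $k$, that is, of degree at most $k$. A pencil is a matrix polynomial of grade $1$. We usually omit the argument $\lambda$, and we set $\deg 0=-\infty$ and $\rev_jG(\lambda)=\lambda^jG(1/\lambda)$. We write $G\sim G'$ if $G'=EGF$ for unimodular $E$ and $F$, that is, for square matrix polynomials with nonzero constant determinant.

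The right and left null spaces of $G$ over $\F(\lambda)$ are $N_r(G)=\{x:Gx=0\}$ and $N_l(G)=\{y:y^TG=0\}$. The \emph{order} of a polynomial basis of such a space is the sum of the degrees of its vectors. A \emph{minimal basis} is a polynomial basis of least order. The degrees of its vectors do not depend on the minimal basis chosen~\cite{For}, and are called the \emph{minimal indices}.

We assume $m\ge n$. Let $I_{m,n}$ be the $m\times n$ matrix with ones on its main diagonal and zeros elsewhere.

\begin{definition}
A pencil $L$ is a \emph{linearization} of $P$ if $L\sim\diag(P,I_s)$ for some $s$. It is a \emph{generalized linearization} (g-linearization) of $P$ if $L\sim\diag(P,I_{k-1}\otimes I_{m,n})$. In either case it is \emph{strong} if $\rev_1L$ has the same property with respect to $\rev_kP$.
\end{definition}

A strong linearization or g-linearization thus has the same finite and infinite elementary divisors as $P$. Three fixed matrices will be used:
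\[
\Lambda=\begin{bmatrix}\lambda^{k-1}I_n\\ \vdots\\ \lambda I_n\\ I_n\end{bmatrix},\qquad
H=\begin{bmatrix}I_n&-\lambda I_n&&\\&\ddots&\ddots&\\&&I_n&-\lambda I_n\end{bmatrix},\qquad
J=\begin{bmatrix}0&\cdots&0&I_n\end{bmatrix}.
\]
Their sizes are $kn\times n$, $(k-1)n\times kn$ and $n\times kn$, and they satisfy $H\Lambda=0$ and $J\Lambda=I_n$.

\begin{definition}
For $P\ne0$, the space $\LL_1(P)$ consists of the $km\times kn$ pencils $L$ such that $L\Lambda=v\otimes P$ for some $v\in\F^k$, called the \emph{ansatz vector} of $L$.
\end{definition}

For a polynomial with $m\le n$ one uses $\LL_2(P)=\{L:L^T\in\LL_1(P^T)\}$. Transposing the statements below, which exchanges left and right, gives the results for that case.

\section{The vector space of generalized linearizations}

\subsection{Division by a bidiagonal pencil}

\begin{lemma}[Division]\label{division}
For every matrix polynomial $G$ with $kn$ columns there is a matrix polynomial $Y$ such that
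\[
G=YH+(G\Lambda)J.
\]
If $G\Lambda=0$, then $G=YH$ and $\deg Y=\deg G-1$. In particular, $Y$ is then constant if $G$ is a pencil.
\end{lemma}

\begin{proof}
The matrix $\left[\begin{smallmatrix}H\\J\end{smallmatrix}\right]$ is upper triangular with unit diagonal, hence unimodular. So $G=YH+Y'J$ for some matrix polynomials $Y$ and $Y'$, and multiplication by $\Lambda$ gives $Y'=G\Lambda$. The coefficient of $\lambda$ in $H$ has full row rank, so $\deg(YH)=\deg Y+1$.
\end{proof}

The pencils of full $Z$-rank, their trimmed versions and, up to a constant right factor, the perturbed pencils will all turn out to have the following form.

\begin{definition}\label{type}
A pencil $K$ is of \emph{companion type} for $P$ if
\[
K=T\begin{bmatrix}A\\H\end{bmatrix},\qquad T=\begin{bmatrix}S&W\end{bmatrix},
\]
where $A$ is an $m\times kn$ pencil with $A\Lambda=P$, $T$ is a constant matrix of full column rank, and $S$ has $m$ columns. The \emph{excess} $c$ is the number of rows of $T$ minus the number of its columns. Here $P=0$ is allowed.
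\end{definition}

\begin{lemma}\label{equiv}
If $K$ is of companion type for $P$ with excess $c$, then
\[
K\sim\begin{bmatrix}\diag(P,I_{(k-1)n})\\0_{c\times kn}\end{bmatrix}
\quad\text{and}\quad
\rev_1K\sim\begin{bmatrix}\diag(\rev_kP,I_{(k-1)n})\\0_{c\times kn}\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
Division gives $A=YH+PJ$, so
\[
\begin{bmatrix}A\\H\end{bmatrix}=
\begin{bmatrix}I_m&Y\\0&I\end{bmatrix}
\begin{bmatrix}P&0\\0&I\end{bmatrix}
\begin{bmatrix}J\\H\end{bmatrix}.
\]
The outer factors are unimodular, and constant row operations reduce $T$ to $\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. This proves the first equivalence.

Let $\Pi_j$ be the permutation matrix that reverses the order of $j$ blocks of size $n$. Then $\Pi_k\Lambda=\rev_{k-1}\Lambda$ and $(\rev_1H)\Pi_k=-\Pi_{k-1}H$. Hence $(\rev_1A)\Pi_k\Lambda=\rev_kP$ and
\[
(\rev_1K)\Pi_k=T\diag(I_m,-\Pi_{k-1})\begin{bmatrix}(\rev_1A)\Pi_k\\H\end{bmatrix}.
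\]
This pencil is of companion type for $\rev_kP$, so the first equivalence applies to it.
\end{proof}

\subsection{The space $\LL_1(P)$}

Let $P\neq0$ and put $C=\begin{bmatrix}\lambda P_k+P_{k-1}&P_{k-2}&\cdots&P_0\end{bmatrix}$, so that $C\Lambda=P$. A $km\times kn$ pencil $L$ satisfies $L\Lambda=v\otimes P$ if and only if $(L-v\otimes C)\Lambda=0$. By division, this holds if and only if $L-v\otimes C=WH$ with $W$ constant, that is,
\begin{equation}\label{factor}
L=T\begin{bmatrix}C\\H\end{bmatrix},\qquad T=\begin{bmatrix}v\otimes I_m&W\end{bmatrix},\qquad W\in\F^{km\times(k-1)n}.
\end{equation}
Since $P\ne0$ and $H$ has full row rank, $L$ determines $v$ and $W$. Thus $(v,W)$ are linear coordinates on $\LL_1(P)$.

Suppose $v\ne0$, and choose a nonsingular $M\in\F^{k\times k}$ with $Mv=\alpha e_1$, $\alpha\ne0$. Then
\begin{equation}\label{Z}
(M\otimes I_m)T=\begin{bmatrix}\alpha I_m&W_1\\0&Z\end{bmatrix},\qquad
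(M\otimes I_m)L=\begin{bmatrix}\alpha C+W_1H\\ZH\end{bmatrix}
\end{equation}
for some $W_1$ and some $Z\in\F^{(k-1)m\times(k-1)n}$. As $ZH=\lambda\begin{bmatrix}0&-Z\end{bmatrix}+\begin{bmatrix}Z&0\end{bmatrix}$, this is the $Z$-matrix of~\cite[(3.4)]{DB}. The pencil $L$ has \emph{full $Z$-rank} if $v\ne0$ and $\rank Z=(k-1)n$.

\begin{theorem}\label{glin}
Let $P\ne0$ be $m\times n$ of grade $k$, with $m\ge n$, and let $L\in\LL_1(P)$ have ansatz vector $v\ne0$.
\begin{itemize}
\item[(a)] The rank of $Z$ does not depend on $M$ or $\alpha$.
\item[(b)] If $L$ has full $Z$-rank, then it is of companion type for $P$, with $S=v\otimes I_m$ and $c=(k-1)(m-n)$, and it is a strong g-linearization of $P$.
\end{itemize}
Moreover, all pencils in $\LL_1(P)$ outside a proper algebraic subset have full $Z$-rank.
\end{theorem}

\begin{proof}
By~\eqref{Z}, $\rank T=m+\rank Z$. This proves (a), and shows that $L$ has full $Z$-rank exactly when $T$ has full column rank. Part (b) now follows from~\eqref{factor} and Lemma~\ref{equiv}, because $I_{k-1}\otimes I_{m,n}$ is a row permutation of $\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. Finally, the maximal minors of $T$ are polynomials in $(v,W)$, and they do not all vanish at $T=\diag(I_m,I_{k-1}\otimes I_{m,n})$.
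\end{proof}

\section{Recovery of minimal indices and bases}

\subsection{Right minimal indices and bases}

The right null space can be handled as in~\cite{DDM,DB}, and no condition on the $Z$-rank is needed.

\begin{theorem}\label{right}
Let $m\ge n$, and let $K$ be either a g-linearization of $P$ in $\LL_1(P)$ or a pencil of companion type for $P$. The right minimal bases of $K$ are exactly the families $\Lambda x_1,\dots,\Lambda x_p$, where $x_1,\dots,x_p$ is a right minimal basis of $P$. The right minimal indices of $K$ are those of $P$ increased by $k-1$.
\end{theorem}

\begin{proof}
In both cases $K\Lambda=SP$ for a constant $S$, so $x\mapsto\Lambda x$ maps $N_r(P)$ injectively into $N_r(K)$. In both cases $K\sim\diag(P,E)$ with $E$ constant of full column rank, so the two null spaces have equal dimension and the map is bijective. Since $x=J\Lambda x$, the vector $\Lambda x$ is polynomial if and only if $x$ is, and then $\deg\Lambda x=\deg x+k-1$. So the map is a bijection between polynomial bases that adds $p(k-1)$ to every order.
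\end{proof}

\subsection{Left minimal indices and bases}

Let $K=SA+WH$ be of companion type for $P$, and define $\pi(y)=S^Ty$ for $y\in N_l(K)$. For a pencil of full $Z$-rank in $\LL_1(P)$, this is the map $y\mapsto(v^T\otimes I_m)y$.

\begin{lemma}\label{lift}
The map $\pi$ has the following properties.
\begin{itemize}
\item[(a)] It takes values in $N_l(P)$, and $\deg\pi(y)\le\deg y$ for polynomial $y$.
\item[(b)] Every polynomial $q\in N_l(P)$ has a polynomial preimage of the same degree.
\item[(c)] Its kernel is $N_l(T)$, which has a basis of $c$ constant vectors.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds because $K\Lambda=SP$ and $S$ is constant.

For (b), note that $(q^TA)\Lambda=q^TP=0$ and $\deg(q^TA)\le\deg q+1$. Division gives $q^TA=-z^TH$ with $z$ polynomial and $\deg z\le\deg q$. Put $y^T=\begin{bmatrix}q^T&z^T\end{bmatrix}T^\dagger$, where $T^\dagger$ is a constant left inverse of $T$. Then $y^TT=\begin{bmatrix}q^T&z^T\end{bmatrix}$, so $y^TK=0$ and $\pi(y)=q$. Also $\deg y\le\deg q$, and equality holds by (a).

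For (c), if $y^TS=0$ then $y^TK=y^TWH$. This vanishes if and only if $y^TW=0$, since $H$ has full row rank.
\end{proof}

\begin{theorem}\label{left}
Let $K$ be of companion type for $P$ with excess $c$, for instance a pencil of full $Z$-rank in $\LL_1(P)$. Let $p=\dim N_l(P)$.
\begin{itemize}
\item[(a)] Let $q_1,\dots,q_p$ be a left minimal basis of $P$, let $y_i$ be a polynomial preimage of $q_i$ of the same degree, and let $u_1,\dots,u_c$ be a constant basis of $\ker\pi$. Then $y_1,\dots,y_p,u_1,\dots,u_c$ is a left minimal basis of $K$. Hence the left minimal indices of $K$ are those of $P$ together with $c$ zeros.
\item[(b)] Conversely, let $y_1,\dots,y_p,u_1,\dots,u_c$ be any left minimal basis of $K$ with all $u_j\in\ker\pi$. Then $\pi(y_1),\dots,\pi(y_p)$ is a left minimal basis of $P$, and $\deg\pi(y_i)=\deg y_i$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\omega_K$ and $\omega_P$ be the orders of the left minimal bases of $K$ and $P$. By Lemma~\ref{lift}, $\pi$ is onto, and the family in (a) exists and is a basis of $N_l(K)$ of order $\omega_P$. So $\omega_K\le\omega_P$. On the other hand, the image of a left minimal basis of $K$ spans $N_l(P)$, so it contains a basis, whose order is at most $\omega_K$. Thus $\omega_K=\omega_P$, which proves (a).

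In (b), the $p$ vectors $\pi(y_i)$ span $N_l(P)$ and so form a basis. Therefore
\[
\omega_P\le\sum_i\deg\pi(y_i)\le\sum_i\deg y_i\le\omega_K=\omega_P,
\]
and equality holds throughout.
\end{proof}

\section{Linearizations obtained by trimming}\label{sec:trim}

We recall the construction in~\cite[Section~5]{DB}. Let $L\in\LL_1(P)$ have full $Z$-rank, with $M$, $\alpha$ and $Z$ as in~\eqref{Z}. Take a QR decomposition $Z=Q_1R$, where $R$ is nonsingular and $\begin{bmatrix}Q_1&Q_2\end{bmatrix}$ is unitary, and put $D_0=\begin{bmatrix}0&Q_2^*\end{bmatrix}(M\otimes I_m)$. For any $D\in\F^{(m+(k-1)n)\times km}$ such that $\left[\begin{smallmatrix}D\\D_0\end{smallmatrix}\right]$ is nonsingular, $L_t=DL$ is called a \emph{trimmed version} of $L$.

\begin{theorem}\label{trim}
Let $m\ge n$ and let $L\in\LL_1(P)$ have full $Z$-rank and ansatz vector $v$. Every trimmed version $L_t=DL$ is a strong linearization of $P$, and the following hold.
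\begin{itemize}
\item[(a)] The map $x\mapsto\Lambda x$ is a bijection from the right minimal bases of $P$ to those of $L_t$. It increases each minimal index by $k-1$.
\item[(b)] The map $y\mapsto(v^T\otimes I_m)D^Ty$ is a bijection from the left minimal bases of $L_t$ to those of $P$. It preserves the minimal indices.
\end{itemize}
\end{theorem}

\begin{proof}
By~\eqref{Z} and $Q_2^*Z=0$, we have $D_0T=0$. So $\left[\begin{smallmatrix}D\\D_0\end{smallmatrix}\right]T=\left[\begin{smallmatrix}DT\\0\end{smallmatrix}\right]$, and this matrix has full column rank. Hence the square matrix $DT$ is nonsingular, and $L_t=DT\left[\begin{smallmatrix}C\\H\end{smallmatrix}\right]$ is of companion type with $S=D(v\otimes I_m)$ and $c=0$. Now apply Lemma~\ref{equiv} and Theorems~\ref{right} and~\ref{left}.
\end{proof}

By~\eqref{Z}, a trimmed pencil can also be written as
\begin{equation}\label{Lt}
L_t=\tilde D\hat L_t,\qquad \hat L_t=\begin{bmatrix}A\\RH\end{bmatrix},\qquad A\Lambda=\alpha P,
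\end{equation}
where $A=\alpha C+W_1H$ and $\tilde D=D(M^{-1}\otimes I_m)\diag(I_m,Q_1)$. The matrix $\tilde D$ is nonsingular, since $DT=\tilde D\left[\begin{smallmatrix}\alpha I_m&W_1\\0&R\end{smallmatrix}\right]$.

\section{Global backward error analysis of the trimmed linearizations}

For $G=\sum_i\lambda^iG_i$ let $\normp{G}=(\sum_i\|G_i\|_F^2)^{1/2}$. Multiplying $G$ on either side by a constant matrix $X$ multiplies this norm by at most $\|X\|_2$. If $X$ is constant with $kn$ columns, then the coefficients of $X\Lambda$ are the block columns of $X$, so $\normp{X\Lambda}=\|X\|_F$. Consequently
\begin{equation}\label{sqrt2}
\normp{G\Lambda}\le\|G_0\|_F+\|G_1\|_F\le\sqrt2\,\normp{G}\qquad\text{for a pencil } G=G_0+\lambda G_1.
\end{equation}
Put $\rho=\sqrt{k(k-1)}$.

\begin{lemma}[Telescoping]\label{telescope}
There is a linear map $\Phi$ from the $(k-1)n\times n$ matrix polynomials of grade $k$ to $\F^{kn\times kn}$ such that
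\[
H\,\Phi(G)\,\Lambda=G\qquad\text{and}\qquad\|\Phi(G)\|_F\le\frac{\rho}{\sqrt2}\,\normp{G}.
\]
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_{k-1}$ be the $n\times n$ blocks of $G$. Split $\lambda^jg_j=g_j^-+g_j^+$, where $g_j^-$ contains the powers $\lambda^j,\dots,\lambda^k$ and $g_j^+$ the powers $\lambda^{k+1},\dots,\lambda^{k+j}$. For $i=1,\dots,k$ define $V_i$ by
\begin{equation}\label{formula}
\lambda^iV_i=\sum_{j\ge i}g_j^--\sum_{j<i}g_j^+ .
\end{equation}
Only the powers $\lambda^i,\dots,\lambda^{i+k-1}$ occur on the right, so $V_i$ is a polynomial of grade $k-1$. The block column $V$ formed by $V_1,\dots,V_k$ therefore equals $\Phi(G)\Lambda$ for a unique constant matrix $\Phi(G)$, which is linear in $G$. Subtracting consecutive equations~\eqref{formula} gives $V_i-\lambda V_{i+1}=g_i$, that is, $HV=G$.

The two sums in~\eqref{formula} have no power of $\lambda$ in common, and they have $k-i$ and $i-1$ terms. By the Cauchy--Schwarz inequality,
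\[
\normp{V_i}^2\le(k-i)\sum_j\normp{g_j^-}^2+(i-1)\sum_j\normp{g_j^+}^2.
\]
Summing over $i$ gives $\|\Phi(G)\|_F^2=\normp{V}^2\le\frac12k(k-1)\normp{G}^2$.
\end{proof}

\begin{lemma}\label{restore}
Let $\Delta H$ be a $(k-1)n\times kn$ pencil with $\eta:=\rho\normp{\Delta H}<1/2$. Then there are constant matrices $X$ and $U$, with $I+X$ and $U$ nonsingular, such that
\[
(H+\Delta H)(I+X)=UH,\qquad\|X\|_F\le\frac{\eta}{1-\eta}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{telescope} and~\eqref{sqrt2}, $\|\Phi(\Delta H\,X\Lambda)\|_F\le\eta\|X\|_2$ for every constant $X$. So $X\mapsto-\Phi(\Delta H(I+X)\Lambda)$ is a contraction in the Frobenius norm. Its fixed point satisfies $\|X\|_F\le\eta(1+\|X\|_F)$. Hence $\|X\|_F\le\eta/(1-\eta)<1$, and $I+X$ is nonsingular.

The fixed point also satisfies $HX\Lambda=-\Delta H(I+X)\Lambda$. Since $H\Lambda=0$, this says that $(H+\Delta H)(I+X)\Lambda=0$. Division gives $(H+\Delta H)(I+X)=UH$ with $U$ constant. At $\lambda=0$ the left side has full row rank, because $H(0)=\begin{bmatrix}I&0\end{bmatrix}$ and $\|\Delta H(0)\|_2<1$. So $U$ is nonsingular.
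\end{proof}

\begin{theorem}\label{backward}
Let $m\ge n$, and let $L_t=\tilde D\hat L_t$ be a trimmed version of a pencil of full $Z$-rank in $\LL_1(P)$, written as in~\eqref{Lt}. Put $\sigma=\smin(R)$. Let $\Delta L_t$ be a pencil of the size of $L_t$ such that
\[
\theta:=\frac{\rho\,\normp{\Delta L_t}}{\sigma\,\smin(\tilde D)}<\frac12 .
\]
Then $L_t+\Delta L_t$ is a strong linearization of a polynomial $P+\Delta P$ of grade $k$. Its left minimal indices are those of $P+\Delta P$, and its right minimal indices are those of $P+\Delta P$ increased by $k-1$. Moreover,
\begin{equation}\label{bound}
\frac{\normp{\Delta P}}{\normp{P}}\le\gamma\,\frac{\kappa_2(\tilde D)}{|\alpha|}\,\frac{\normp{\hat L_t}}{\normp{P}}\,\frac{\normp{\Delta L_t}}{\normp{L_t}},
\qquad
\gamma=\frac{\sqrt2}{1-\theta}\Bigl(1+\rho\,\frac{\normp{A}}{\sigma}\Bigr).
\end{equation}
In particular, if $\normp{\Delta L_t}<\sigma\,\smin(\tilde D)/(2k^{3/2})$, then all of this holds and $\gamma\le2+2k\normp{A}/\sigma$.
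\end{theorem}

\begin{proof}
Define $\Delta A$ and $\Delta H$ by $\tilde D^{-1}\Delta L_t=\left[\begin{smallmatrix}\Delta A\\R\,\Delta H\end{smallmatrix}\right]$, and let $\delta=\normp{\Delta L_t}/\smin(\tilde D)$. Then $\normp{\Delta A}\le\delta$ and $\rho\normp{\Delta H}\le\rho\delta/\sigma=\theta$. With $X$ and $U$ from Lemma~\ref{restore},
\[
(L_t+\Delta L_t)(I+X)=\tilde D\diag(\alpha I_m,RU)\begin{bmatrix}\tilde A\\H\end{bmatrix},\qquad
\tilde A=\alpha^{-1}(A+\Delta A)(I+X).
\]
This pencil is of companion type, with excess $0$, for the grade $k$ polynomial $P+\Delta P:=\tilde A\Lambda$. The constant nonsingular factor $I+X$ affects neither minimal indices nor the property of being a strong linearization. So the qualitative claims follow from Lemma~\ref{equiv} and Theorems~\ref{right} and~\ref{left}.

Since $A\Lambda=\alpha P$, we have $\alpha\,\Delta P=\bigl(\Delta A(I+X)+AX\bigr)\Lambda$. Using~\eqref{sqrt2} and $\|X\|_2\le\theta/(1-\theta)$, we get
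\[
|\alpha|\,\normp{\Delta P}\le\frac{\sqrt2}{1-\theta}\bigl(\delta+\theta\normp{A}\bigr)=\gamma\delta .
\]
As $\normp{L_t}\le\|\tilde D\|_2\normp{\hat L_t}$, we also have $\delta\le\kappa_2(\tilde D)\normp{\hat L_t}\,\normp{\Delta L_t}/\normp{L_t}$. This proves~\eqref{bound}.

Under the last hypothesis, $\theta<\sqrt{k-1}/(2k)\le1/4$. So $\sqrt2/(1-\theta)<2$, and $\rho<k$ gives the stated bound on $\gamma$.
\end{proof}

The last hypothesis is the one in~\cite[Theorem~6.8]{DB}, where~\eqref{bound} is proved with $3+2k\normp{A}/\sigma$ in place of $\gamma$. The case $\tilde D=I$ is~\cite[Theorem~6.7]{DB}. The condition $\theta<1/2$ admits perturbations larger by the factor $k^{3/2}/\rho>\sqrt k$.

\section{Conclusion}

For $m\ge n$, the pencils of full $Z$-rank in $\LL_1(P)$ and their trimmed versions are constant left multiples of a pencil $\left[\begin{smallmatrix}A\\H\end{smallmatrix}\right]$ with $A\Lambda=P$. Division by $H$ produces this form, shows that it preserves the finite and infinite elementary divisors, and lifts left null vectors without raising their degree. The telescoping formula~\eqref{formula} returns a slightly perturbed trimmed pencil to the same form, for a nearby polynomial. These two facts suffice for the linearization, recovery, trimming and backward error theorems of~\cite{DB}.

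\end{document}
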